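\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hS}{\widehat S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}

\title{The worst-case cost of inexact block factorization for indefinite matrices with a block tridiagonal structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study symmetric block tridiagonal saddle point systems with $N+1$ blocks. The nested Schur complements are positive definite and are available only through approximations that are spectrally equivalent to them within a factor $\kappa=1+\eps$. Cost is the number of products with blocks and solves with the approximations needed to reduce the error by a fixed factor, in the worst case over all block sizes. Exact block factorization costs $O(N)$, and block diagonal preconditioning costs $O(N^2)$ for fixed $\kappa$.

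We prove that for $0<\eps\le 1/2$ the optimal cost is $N^{1+\Theta(1/\log(1/\eps))}$, up to constant factors. For small $\eps$ the upper bound comes from a recursive block factorization preconditioner. The lower bound holds for all algorithms, including adaptive and randomized ones. Hence linear cost is possible if and only if $\eps$ decays at least like a power of $N$. For fixed $\kappa\ge2$ the optimal cost is $\Omega(N^{2-36/\log_2\kappa})$, so the exponent of block diagonal preconditioning is optimal in the limit $\kappa\to\infty$. For every fixed $\eps>0$, Krylov methods with the usual one-level block diagonal, triangular or LDU preconditioners have worst-case cost $\Omega(N^2)$.
\end{abstract}

\noindent\textbf{Key words.} multiple saddle point system, inexact block factorization, preconditioner, Krylov method, lower bound

\noindent\textbf{AMS subject classifications.} 65F08, 65F10, 65Y20, 68Q17

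\section{Introduction}

This paper concerns the work needed to solve, by a preconditioned Krylov method or in any other way, the linear system
\begin{equation}\label{K}
Ku=\begin{pmatrix}
A_0&B_1^T&&\\
B_1&-A_1&\ddots&\\
&\ddots&\ddots&B_N^T\\
&&B_N&(-1)^NA_N
\end{pmatrix}
\begin{pmatrix}u_0\\u_1\\\vdots\\u_N\end{pmatrix}
=\begin{pmatrix}b_0\\b_1\\\vdots\\b_N\end{pmatrix}=b .
\end{equation}
Here each $A_k\in\R^{n_k\times n_k}$ is symmetric positive semidefinite, and the nested Schur complements
\begin{equation}\label{S}
S_0=A_0,\qquad S_k=A_k+B_kS_{k-1}^{-1}B_k^T\quad(1\le k\le N)
\end{equation}
are symmetric positive definite (SPD). They are not available. Instead, one can solve with SPD matrices $\hS_k$ that satisfy
\begin{equation}\label{acc}
\kappa^{-1}\hS_k\preceq S_k\preceq\kappa\hS_k,\qquad \kappa=1+\eps .
\end{equation}

Systems with two or three blocks come from mixed finite elements, constrained least squares and PDE-constrained optimization \cite{BGL,BG26}. Long chains come from discrete-time optimal control, where \eqref{S} is a Riccati recursion.

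In the case $N\le2$, inexact block preconditioners have been studied closely. Notay \cite{No14,No19} treats two blocks. For three blocks, Song and Huang \cite{SH} obtain eight preconditioners by keeping or dropping the couplings in an inexact block LDU factorization, and they bound the eigenvalues of each. In their experiments the variants with more couplings are usually the faster ones. Further eigenvalue bounds are given in \cite{ANS,BFM,BG23} and surveyed in \cite{BG26}.

In the case of general $N$, Sogn and Zulehner \cite{SZ} prove that the exact block diagonal preconditioner gives a condition number of order $N$, and that their bound is sharp. This leads to $O(N)$ iterations, each of cost $O(N)$, also under \eqref{acc} with fixed $\kappa$. Bergamaschi, Mart\'inez, Pearson and Potschka \cite{BMPP} give eigenvalue intervals for exact and inexact block diagonal preconditioners. Preconditioners that keep the couplings are studied by Cai, Ju and Li \cite{CJL} and by Pearson and Potschka \cite{PP}. The exact LDU factorization solves \eqref{K} at cost $O(N)$.

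Couplings therefore save a factor $N$ when the Schur complements are exact. How much of this saving survives under \eqref{acc}, and how should the couplings be used? Eigenvalue bounds for particular preconditioners cannot settle this, because one has to compare with all possible uses of the blocks. Lower bounds for general algorithms are known when the oracle is a product with the whole matrix \cite{DEM,NY,Sh}, but they do not count work on individual blocks. We know of no earlier subquadratic upper bound or superlinear lower bound under \eqref{acc}.

We count products with single blocks and solves with single $\hS_k$, in the worst case over all block sizes. Constants in $\Theta$, $\Omega$ and $O$ below are absolute, except that a subscript $\kappa$ allows dependence on $\kappa$. For $N\ge20$ we prove the following.
\begin{enumerate}
\item For $0<\eps\le1/2$ the optimal cost is $N^{1+\Theta(1/\log(1/\eps))}$, up to constant factors. In particular, no fixed accuracy $\eps>0$ allows linear cost.
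\item For $\kappa\ge2$ the optimal cost lies between $\Omega_\kappa(N^{2-36/\log_2\kappa})$ and $O_\kappa(N^2)$. With crude approximations, couplings can improve the exponent of block diagonal preconditioning only slightly.
\item For $0<\eps\le1$ and $\eps^2N$ large, the preconditioners of \cite{SH}, extended to $N+1$ blocks with any choice of couplings, need $\Omega(\eps^2N)$ Krylov iterations on a suitable system. Applying the full factorization recursively gives subquadratic cost for $\eps\le10^{-4}$.
\end{enumerate}

The recursive preconditioner uses two known ideas. It cuts the chain with approximate Schur complements, as sweeping preconditioners do \cite{EY}, and it repeats the iteration on each level, as algebraic multilevel methods do \cite{AV}. The lower bounds are the main contribution. We build systems from scattering networks in the spirit of \cite{Re}, for which \eqref{acc} becomes a bound on the reflection across each cut. The solution then follows paths that turn back on all length scales, and a solver must visit the blocks in the order of these paths. One construction exploits the fact that a sequence containing all permutations has quadratic length; compare \cite{KK}. The passage to arbitrary algorithms adapts the random rotation argument of \cite{CDLLN,NY,Sh}.

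We write $X\preceq Y$ when $Y-X$ is positive semidefinite, and $\|\cdot\|$ for the Euclidean and spectral norms. For block vectors,
\[
\|u\|_S^2=\sum_k u_k^TS_ku_k,\qquad \|u\|_\infty^2=\max_k u_k^TS_ku_k .
\]
The letters $c$ and $C$ denote positive absolute constants.

Section \ref{sec:form} defines the preconditioners and the cost model and states the main results. Section \ref{sec:lem} proves two lemmas and a theorem that turns networks into linear systems. Section \ref{sec:up} gives the upper bounds, Section \ref{sec:low} gives the lower bounds, and Section \ref{sec:con} concludes.

\section{The general form of preconditioners and the main results}\label{sec:form}

Let $\Delta=\operatorname{diag}((-1)^k\hS_k)$. Let $L_1$ and $L_2$ each be obtained from the strictly lower block triangle of $K$ by replacing any of the $B_k$ by zero. The \emph{one-level preconditioners} are
\begin{equation}\label{M}
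M=(\Delta+L_1)\Delta^{-1}(\Delta+L_2^T).
\end{equation}
The eight preconditioners of \cite{SH} are those with $N=2$ and $A_1=0$ in which $B_2$ is kept in both factors or in neither.

We call \eqref{K}, together with matrices $\hS_k$ satisfying \eqref{acc}, an \emph{admissible system}. A \emph{block operation of index $k$} is the product of one vector with one of
\[
A_k,\qquad B_k,\qquad B_k^T,\qquad \hS_k^{-1}.
\]
An algorithm is told $N$, $\eps$, the block sizes and $b$, and it learns about the matrices only through block operations. It may choose the operations and their arguments adaptively and at random. All other computation is free and exact. It is \emph{successful} if on every admissible system, of any block sizes, it returns $\tilde u$ with
\begin{equation}\label{goal}
\|u-\tilde u\|_S\le\tfrac14\|u\|_S
\end{equation}
with probability at least $2/3$. Let $Q(N,\eps)$ be the least $W$ such that some successful algorithm always uses at most $W$ block operations. This number is nondecreasing in $\eps$.

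\begin{theorem}\label{main}
Let $N\ge20$. Then $cN\le Q(N,0)\le CN$, and the following statements hold.
\begin{enumerate}
\item[(i)] If $0<\eps\le1/2$, then
\[
c\,N^{1+c/\log(1/\eps)}\le Q(N,\eps)\le C\,N^{1+C/\log(1/\eps)} .
\]
\item[(ii)] If $\kappa=1+\eps\ge2$, then, with positive constants depending only on $\kappa$,
\[
c_\kappa N^{2-36/\log_2\kappa}\le Q(N,\eps)\le C_\kappa N^2 .
\]
\end{enumerate}
The upper bounds are attained by deterministic linear iterations.
\end{theorem}

Part (i) gives at once the accuracy that an efficient solver requires.

\begin{corollary}
Let $0<\eps_N\le1/2$. Then $Q(N,\eps_N)=O(N)$ if and only if $\eps_N=O(N^{-s})$ for some $s>0$. Moreover, $Q(N,\eps_N)=N^{1+o(1)}$ if and only if $\eps_N\to0$.
\end{corollary}

Let $\sigma$ be a sequence of block operations, specified by their matrices only. Define subspaces $V_k(\sigma)\subset\R^{n_k}$ as follows. For the empty sequence, $V_k=\operatorname{span}\{b_k\}$. Appending an operation that maps block $i$ to block $k$ adds the image of $V_i$ to $V_k$. We call $\sigma$ \emph{insufficient} if
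\begin{equation}\label{insuf}
\|u-v\|_S^2\ge\tfrac3{16}\|u\|_S^2\qquad\text{for all } v\in V_0(\sigma)\times\dots\times V_N(\sigma).
\end{equation}
A Krylov method started at zero has its iterates in this product space, whatever its coefficients are. It therefore cannot reach \eqref{goal} with an insufficient sequence.

A \emph{sweep} is a sequence of block operations with monotone indices. A product with $K$ takes one sweep, and a solve with \eqref{M} takes two.

\begin{theorem}\label{sweep}
Let $0<\eps\le1$ and $N\ge C\eps^{-2}$. There is an admissible system on which every concatenation of at most $c\eps^2N$ sweeps is insufficient. On this system, a Krylov method started at zero and preconditioned by any matrix \eqref{M} needs $\Omega(\eps^2N)$ iterations, and hence $\Omega(\eps^2N^2)$ block operations, to reach \eqref{goal}.
\end{theorem}

\section{Lemmas and the realization theorem}\label{sec:lem}

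The first lemma contains a weak form of the norm bounds in \cite{SZ}. We need the bound on individual blocks, so we give a proof.

\begin{lemma}\label{green}
In coordinates with $S_k=I$ for all $k$, every block of $K$ and of $K^{-1}$ has norm at most $1$. In particular, $\|K\|\le3$ and $\|K^{-1}\|\le N+1$.
\end{lemma}

\begin{proof}
The claim for $K$ follows from $A_0=I$ and $A_k+B_kB_k^T=I$. Let $Ku=b$, with $b$ supported in block $j$. Eliminating the first $j$ block rows gives $u_{k-1}=(-1)^kB_k^Tu_k$ for $1\le k\le j$, and it leaves a system with leading block $(-1)^jI$. Multiply row $k$ of that system by $(-1)^ku_k^T$ and add. The off-diagonal terms cancel, so
\[
\|u_j\|^2+\sum_{k>j}u_k^TA_ku_k=(-1)^ju_j^Tb_j .
\]
Hence $\|u_k\|\le\|u_j\|\le\|b_j\|$ for $k\le j$. The remaining blocks of $K^{-1}$ are bounded by symmetry.
\end{proof}

\begin{lemma}\label{rot}
If on some admissible system with $b\ne0$ every sequence of at most $W$ block operations is insufficient, then $Q(N,\eps)>W$.
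\end{lemma}

\begin{proof}
Take the direct sum of $R$ copies of the system. Block $k$ then acts on $\R^{n_k}\otimes\R^R$, which we view as the space of $n_k\times R$ matrices. Use the right-hand side $b\otimes e_1$. Rotate the block spaces by independent Haar orthogonal matrices $O_k$. The resulting system is admissible. Run on it an algorithm that uses at most $W$ operations.

We sample the $O_k$ gradually. At each stage, $O_k$ has been revealed on a subspace $\mathcal Z_k$, initially $\operatorname{span}\{b_k\otimes e_1\}$. Conditionally on the past, the restrictions of the $O_k$ to the complements $\mathcal Z_k^\perp$ are independent and uniformly distributed.

Suppose the algorithm submits a vector $z$ in block $k$, as an argument or as part of its answer. If $z$ has a nonzero component orthogonal to $O_k\mathcal Z_k$, the preimage of that component has a uniformly distributed direction in $\mathcal Z_k^\perp$. We generate this direction by projecting a fresh Gaussian matrix onto $\mathcal Z_k^\perp$, and we add it to $\mathcal Z_k$. To answer an operation, we apply the unrotated matrix to $O_k^Tz$ and reveal the rotation of the range block on the result.

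Draw in advance $W+1$ Gaussian matrices for each block, and let $\mathcal Y\subset\R^R$ be the span of all their rows. By induction over the operations $\sigma$ performed so far,
\[
\mathcal Z_k\subset V_k(\sigma)\otimes e_1+\R^{n_k}\otimes\mathcal Y .
\]
The blocks of the unrotated answer $\widetilde U$ lie in these spaces as well. Let $\xi$ be the normalized projection of $e_1$ onto $\mathcal Y^\perp$. Then
\[
(ue_1^T-\widetilde U)\xi=(e_1^T\xi)(u-v)\quad\text{for some } v\in V_0(\sigma)\times\dots\times V_N(\sigma).
\]
By \eqref{insuf}, the squared relative error is at least $\frac3{16}(e_1^T\xi)^2$.

The distribution of $\mathcal Y$ is rotation invariant, and its dimension is bounded independently of $R$. Hence $(e_1^T\xi)^2\to1$ in probability as $R\to\infty$. For large $R$ the probability of \eqref{goal}, averaged over the rotations, is below $2/3$. So the algorithm is not successful.
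\end{proof}

A \emph{network of length $\ell$} is a finite directed acyclic graph. Its vertices, called \emph{gates}, are placed at positions $1,\dots,\ell$, numbered from left to right. Its edges, called \emph{wires}, join gates at neighboring positions. A wire between positions $k$ and $k+1$ lies on \emph{cut} $k$. In addition, a single \emph{input} wire enters position $\ell$ from the right and forms cut $\ell$. The \emph{output} wires leave position $1$ to the left and form cut $0$.

Each gate has a real matrix with orthonormal columns, which maps the values on its incoming wires to the values on its outgoing wires. Gates with the matrix $(1)$ let a wire run over several positions or turn around. We do not mention such gates in the constructions. The values produced by the input value $1$ form the \emph{steady state}. Its restriction $\psi$ to the outputs is a unit vector.

Prescribe values $v$ on the left-going wires of cut $k$. The gates at positions $\le k$ then determine values $X_kv$ on the right-going wires of that cut and values $T_kv$ on the outputs, and
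\[
\|v\|^2=\|X_kv\|^2+\|T_kv\|^2 .
\]
The network is \emph{$\beta$-bounded} if $\|X_kv\|^2\le\beta\|T_kv\|^2$ for all $k$ and $v$.

A \emph{schedule} is a finite sequence of positions, which are visited in turn. At first only the input wire is \emph{lit}. A visit to a position lights every gate there that touches a lit wire, together with all wires of that gate, in both directions. A schedule is \emph{poor} if at its end the unlit outputs carry at least $3/4$ of $\|\psi\|^2$.

\begin{theorem}[realization theorem]\label{real}
Let a $\beta$-bounded network of length $\ell\le N/4$ be given, and suppose that $4\beta\le\eps^2/(1+\eps)$. Then there is an admissible system with $A_0=\hS_0=I$, with $A_k=0$ for $k\ge1$, and with $b\ne0$, that has the following properties.
\begin{enumerate}
\item[(i)] If every schedule of length at most $W$ is poor, then every sequence of at most $W$ block operations is insufficient.
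\item[(ii)] If every concatenation of at most $t$ monotone schedules is poor, then every concatenation of at most $t$ sweeps is insufficient.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The matrices.} Put $n=\lfloor N/2\rfloor$. Extend all outputs to the left, so that the network has length $n$. Complete each gate matrix to an orthogonal matrix by adding incoming wires. Feed each added wire by its own right-going \emph{spare} wire, which starts on cut $0$. When the spare wires carry zero, this only appends zero rows to the $X_k$.

Let $x_k$ collect the values on cut $k$. The equations of the gates at position $k$, written as outgoing values minus gate matrix times incoming values, read
\begin{equation}\label{cons}
E_kx_{k-1}+F_kx_k=0 .
\end{equation}
The matrix $E_k$ has full row rank. Indeed, suppose $E_k^Ty=0$, and regard $y$ as values on the outgoing wires of these gates. Both $y$ and the corresponding incoming values vanish on cut $k-1$. The incoming values therefore form a vector $v$ on cut $k$ with $T_kv=0$. This forces $X_kv=0$, so $v=0$ and $y=0$.

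For $1\le k\le n$ set
\[
B_{2k-1}=E_k,\qquad B_{2k}=F_k^T,\qquad \hS_{2k-1}=E_kE_k^T,\qquad \hS_{2k}=I .
\]
If $N$ is odd, append a scalar block with $B_N=\hS_N=1$. In both cases the last block is scalar. Let $b_N=1$, and let the other blocks of $b$ vanish.

\emph{The accuracy.} We use induction on $k$. If $S_{2k-2}$ is SPD, then so is $S_{2k-1}$, and by \eqref{S} the number $x_k^TS_{2k}x_k$ is the minimum of $x_{k-1}^TS_{2k-2}x_{k-1}$ subject to \eqref{cons}. Thus it is the minimum of $\|x_0\|^2$ subject to the equations of all gates at positions $\le k$.

Split $x_k=(v,w)$ and $x_0=(o,z)$ into left-going and right-going values. The gates define an orthogonal map $(v,z)\mapsto(w,o)$. Hence, with $X=X_k$,
\[
w=Xv+Yz,\qquad XX^T+YY^T=I,\qquad \|x_0\|^2=\|v\|^2-\|w\|^2+2\|z\|^2 .
\]
Minimizing over $z$ gives
\[
x_k^TS_{2k}x_k=\|v\|^2-\|w\|^2+2(w-Xv)^T(I-XX^T)^{-1}(w-Xv).
\]
By the singular value decomposition of $X$, every eigenvalue of this form is $1$ or $\big(\frac{1+s}{1-s}\big)^{\pm1}$, where $s$ is a singular value of $X$. The hypothesis gives $s^2\le\beta/(1+\beta)\le\eps^2/(2+\eps)^2$. So \eqref{acc} holds for even indices. It follows for odd indices from $S_{2k-1}=E_kS_{2k-2}^{-1}E_k^T$. Also $S_{2n}=1$ and $S_N=1$.

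\emph{The solution.} The system is the optimality system for minimizing $\frac12\|x_0\|^2-x_n$ subject to \eqref{cons}. When $N$ is odd it is that for minimizing $\frac12\|x_0\|^2$ with the extra constraint $x_n=1$. Since $\|x_0\|^2=x_n^2+2\|z\|^2$, in both cases $u_{2k}$ is the steady state on cut $k$, with zero on the spare wires. Lemma \ref{green} gives $\|u\|_S^2\le N+1\le2n+2$.

\emph{The supports.} Let an operation of index $2k-1$ or $2k$ count as a visit to position $k$. We claim that $V_{2k}(\sigma)$ is supported on the lit wires of cut $k$, and $V_{2k-1}(\sigma)$ on the rows of the lit gates at position $k$. This follows by induction on $\sigma$. The matrices $E_k$ and $F_k$ connect each gate only with its own wires, and $E_kE_k^T$ is block diagonal with respect to the gates.

The wires that we added are dead ends, so they do not affect the lighting of the original network. Discard the visits outside that network. The remaining schedule is no longer than $\sigma$, and sweeps become monotone schedules. Suppose this schedule is poor. On each of the at least $n/2+1$ cuts $k\le n-\ell$ we have $X_k=0$ and $S_{2k}=I$, and the unlit wires carry squared mass at least $3/4$. The squared distance in \eqref{insuf} is therefore at least $\frac34(n/2+1)\ge\frac3{16}\|u\|_S^2$.
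\end{proof}

\section{Analysis of the recursive preconditioner}\label{sec:up}

For an interval $I$ of indices with first element $a$, let $K_I$ be the principal submatrix of $K$ on $I$, with $A_a$ replaced by $\hS_a$. A \emph{chain} is either $K$ or one of the $K_I$. Up to sign, a chain has the form \eqref{K}. By induction in \eqref{S}, its Schur complements $S_k'$ satisfy
\begin{equation}\label{sub}
\kappa^{-1}S_k\preceq S_k'\preceq\kappa S_k .
\end{equation}

Fix an integer $m\ge2$. For a chain $K'$ with at most $m^j$ blocks we define an approximate inverse $P_j(K')$. For a single block, put $P_0(K_I)=K_I^{-1}=(-1)^a\hS_a^{-1}$. For $j\ge1$, split the indices of $K'$ into at most $m$ consecutive intervals $I_i$, each with at most $m^{j-1}$ elements. Let $L$ be the strictly lower triangular part of $K'$ with respect to this partition, and put
\begin{equation}\label{rec}
\begin{gathered}
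\Pi=\operatorname{diag}\big(P_{j-1}(K_{I_i})\big),\qquad
M^{-1}=(I+\Pi L^T)^{-1}(I+\Pi L)^{-1}\Pi,\\
P_j(K')=(2I-M^{-1}K')M^{-1}.
\end{gathered}
\end{equation}
Thus $M$ is the fully coupled preconditioner \eqref{M} with whole segments as its blocks, and $P_j$ performs two steps with it.

\begin{theorem}\label{upper}
Suppose that $400m^2\eps\le1$, and let $J=\lceil\log_m(N+1)\rceil$ and $P=P_J(K)$. Then $\|I-PK\|_\infty\le\eps$. One step $\tilde u\leftarrow\tilde u+P(b-K\tilde u)$ takes at most $4^{J+1}(N+1)$ block operations.
\end{theorem}

\begin{proof}
We show by induction that $\|I-P_j(K')K'\|_\infty\le\eps$. The case $j=0$ is exact. For $j\ge1$, work in coordinates with $S_k'=I$, and let $\|\cdot\|'$ be the operator norm induced by the largest Euclidean norm of a block. By \eqref{sub}, it differs from $\|\cdot\|_\infty$ by at most a factor $\kappa$.

Let $\widehat D=\operatorname{diag}(K_{I_i})$. Let $D$ be the same matrix with $S_a'$ in place of $\hS_a$ at the start $a$ of each segment. Exact elimination gives
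\[
K'=D+L+L^T+LD^{-1}L^T .
\]
The segments of $D$ have the Schur complements $S_k'$. By Lemma \ref{green}, all blocks of $D^{-1}$ and of $(K')^{-1}$ have norm at most $1$. Each block row of $D^{-1}L$, of $D^{-1}L^T$ and of $Z_1=D^{-1}(\widehat D-D)$ has at most one nonzero block. Hence
\[
\|D^{-1}L\|'\le1,\qquad\|D^{-1}L^T\|'\le1,\qquad\|Z_1\|'\le\kappa^2-1 .
\]
The matrix $K'-D$ has at most $3(m-1)$ nonzero blocks, each of norm at most $1$. Therefore
\[
\|(K')^{-1}D\|'=\|I-(K')^{-1}(K'-D)\|'\le3m .
\]

By the induction hypothesis, $Z_2=I-\Pi\widehat D$ satisfies $\|Z_2\|'\le\kappa\eps$. Define $Z$ by
\[
I+Z=D^{-1}\Pi^{-1}=(I+Z_1)(I-Z_2)^{-1}.
\]
Since $\eps\le1/1600$, we have $\|Z\|'\le3.01\eps$ and $\|(I+Z)^{-1}-I\|'\le3.02\eps$. From $M=\Pi^{-1}+L+L^T+L\Pi L^T$ we obtain
\[
D^{-1}(M-K')=Z+D^{-1}L\big((I+Z)^{-1}-I\big)D^{-1}L^T .
\]
Consequently $\|(K')^{-1}M-I\|'\le18.1m\eps\le0.023$. Inverting and returning to the original norm gives $\|I-M^{-1}K'\|_\infty\le20m\eps$. Since $I-P_jK'=(I-M^{-1}K')^2$, the error of $P_j$ is at most $400m^2\eps^2\le\eps$.

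For the cost, store every residual $r$ in the form $(\hS_k^{-1}r_k)_k$. Then $P_0$ is a sign change, and no product with $\hS_k$ is needed. Applying $P_j$ uses each segment solver at most four times, and at most $12$ further operations per block. The cost per block thus satisfies $c_0=0$ and $c_j\le4c_{j-1}+12$, so $c_J\le4^{J+1}-4$. Forming the residual takes at most four more operations per block.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{main}]
For $\eps=0$, use the exact factorization.

For general $\kappa$, the matrix $\operatorname{diag}(\hS_k)^{-1}K$ is self-adjoint in the inner product defined by the $\hS_k$. By Lemma \ref{green}, its eigenvalues have moduli in $[\kappa^{-1}(N+1)^{-1},3\kappa]$. Chebyshev iteration on its square reduces the error in that inner product by the factor $1/(4\kappa)$ in $O(\kappa^2N\log(8\kappa))$ steps. This gives \eqref{goal} and proves the upper bound in (ii). With a large enough $C$, it also covers $1/1600<\eps\le1/2$ in (i).

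For $0<\eps\le1/1600$, take $m=\lfloor1/(20\sqrt\eps)\rfloor\ge2$, so that $\log m\ge c\log(1/\eps)$. After $J$ steps from zero, the relative error in $\|\cdot\|_S$ is at most $\sqrt{N+1}\,\eps^J\le1/4$. Hence
\begin{equation}\label{Qup}
Q(N,\eps)\le J\,4^{J+1}(N+1)\le32(N+1)^{1+\log8/\log m}.
\end{equation}
\end{proof}

For fixed $\eps$, the first bound in \eqref{Qup} is $O(N^{1+\log4/\log m}\log N)$. It is subquadratic when $m\ge5$, that is, when $\eps\le10^{-4}$.

\section{Two families of hard systems}\label{sec:low}

Both constructions nest returning paths on many scales. Naive nesting would let the reflections of the different scales add up and violate \eqref{acc}. We prevent this by placing several subnetworks on disjoint intervals and merging their outputs. A cut meets only one of them, so a disturbance at that cut is partly diverted at each merge. The steady state passes through the merges without loss.

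\subsection{The case of accurate approximations}

Fix $0<q\le1/8$. In this subsection the outputs of a network are divided into \emph{records} and \emph{waste}, and $\psi$ vanishes on the waste. We say that the network has \emph{type} $(\gamma,\beta)$ if, for all $k$ and $v$,
\begin{equation}\label{type}
\|X_kv\|^2\le\gamma\|(T_kv)_{\rm rec}\|^2+\beta\|(T_kv)_{\rm waste}\|^2 .
\end{equation}
We use three operations on a network $\cH$ of length $\ell$. In each of them, existing waste outputs run to the left end and remain waste.

\emph{Series of $p$ members}, of length $p\ell$. The input feeds a copy of $\cH$ on the rightmost $\ell$ positions. Each of its records feeds a separate copy of $\cH$ on the next $\ell$ positions, and so on. The records of the last copies are the records of the series.

\emph{Loop}, of length $\ell+2$. All copies of $\cH$ occupy the $\ell$ middle positions. The input feeds a copy of generation $1$. Each record of a copy of generation $1$, $2$ or $3$ enters a gate at the leftmost position. This gate sends $\sqrt{1-q}$ times the value to a record of the loop. It sends $\sqrt q$ times the value along a return wire to the rightmost position, where the wire turns and feeds a new copy, of the next generation. The records of generation $4$ are records of the loop.

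\emph{Fork}, of length $2\ell+2$. A gate at the rightmost position sends $1/\sqrt2$ times the input to each of two copies of $\cH$, placed on disjoint intervals. At the leftmost position, each pair of corresponding records, with values $y_1$ and $y_2$, enters a gate. This gate produces a record $(y_1+y_2)/\sqrt2$ and a waste output $(y_1-y_2)/\sqrt2$.

Let $\cH_0$ be a single wire through two positions, with one record. Its two gates, and all their later copies, are called \emph{base gates}. Put $r=4\lceil5q^{-3}\rceil$, and let $\cH_j$ be the fork of the series of $r$ loops of $\cH_{j-1}$. The lengths satisfy $\ell_j=2r(\ell_{j-1}+2)+2$. Hence $\ell_j+3\le2r(\ell_{j-1}+3)$, and $\ell_j\le5(2r)^j$.

\begin{lemma}\label{typelem}
Each $\cH_j$ has type $(6q,12q)$, and its loop has type $(8q,12q)$. Forming a series preserves the type.
\end{lemma}

\begin{proof}
In a series, the members to the left of a cut return nothing to the right. They map record values isometrically to record values. So the type is preserved.

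Suppose that $\cH$ has type $(6q,12q)$, as $\cH_0$ does. Consider an interior cut of its loop, and let $y$ collect the values that $v$ produces on the records of all copies of $\cH$. The right-going wires inside the copies contribute at most $6q\|y\|^2+12q\|(T_kv)_{\rm waste}\|^2$. The return wires contribute at most $q\|y\|^2$. Moreover, $\|(T_kv)_{\rm rec}\|^2\ge(1-q)\|y\|^2$. Since $7q/(1-q)\le8q$, the loop has type $(8q,12q)$.

Now consider the fork of a network of type $(8q,12q)$. Right-going wires on a cut belong to only one of the two copies. The records of that copy carry the values $(y\pm w)/\sqrt2$, where $y$ and $w$ are the values on the new records and the new waste outputs. Since
\[
8q\cdot\tfrac12\|y\pm w\|^2\le6q\|y\|^2+12q\|w\|^2,
\]
the fork has type $(6q,12q)$.
\end{proof}

We assign a \emph{letter} to each position that contains base gates. The two positions of $\cH_0$ have different letters. A loop keeps the letters. A series tags the letters of its $i$th member with $i$. A fork gives the same letters to both of its copies.

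Label each wire by the word of letters of the base gates on a directed path from the input to that wire. The label is well defined, because paths merge only in a fork, and there they come from corresponding records of identical copies.

Let $w_j$ be the label of a record of $\cH_j$, drawn with probability equal to its squared steady value. Then $w_0$ is a fixed word with two letters, and
\begin{equation}\label{word}
w_j=v_1v_2\cdots v_r
\end{equation}
with independent factors. Here $v_i$ is a concatenation of $\nu_i$ independent copies of $w_{j-1}$, tagged with $i$. The number $\nu_i\in\{1,2,3,4\}$ is independent of those copies, with $\Pr(\nu_i\ge2)=q$ and $\Pr(\nu_i=4)=q^3$.

\begin{lemma}\label{sublem}
\begin{enumerate}
\item[(i)] In a network built from $\cH_0$ by these operations, the label of every lit wire is a subsequence of the sequence of letters visited by the schedule.
\item[(ii)] A fixed sequence of at most $(3r)^j$ letters contains $w_j$ as a subsequence with probability at most $1/8$.
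\end{enumerate}
\end{lemma}

\begin{proof}
All wires of a gate that is not a base gate have the same label. At a base gate, the outgoing label is the incoming label followed by the letter of the position. So a newly lit wire has the label of a lit wire, or a prefix of it, or that label followed by the letter just visited. This proves (i).

Part (ii) is clear for $j=0$. For $j\ge1$ put $W=(3r)^{j-1}$. In a sequence of at most $3rW$ letters, at least $r/4$ tags occur at most $4W$ times. For such a tag, cut the subsequence of its letters into four consecutive pieces, each of length at most $W$.

If a concatenation of four words embeds in this subsequence, then for some $a$ the $a$th word embeds in the $a$th piece. To see this, take the least $a$ for which word $a$ ends in a piece of index at most $a$. By the induction hypothesis, four independent copies of $w_{j-1}$ therefore embed with probability at most $1/2$. So $v_i$ fails to embed with probability at least $q^3/2$. By independence, $w_j$ embeds with probability at most
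\[
(1-q^3/2)^{r/4}\le e^{-5/2}<1/8 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{main} for $\eps\le1/2$]
Let $\eps>0$ and $q=\eps^2/96$. Then $\beta=12q$ satisfies the hypothesis of Theorem \ref{real}. Let $J\ge0$ be the largest integer with $20(2r)^J\le N$. Take the series of $p=\lfloor N/(20(2r)^J)\rfloor$ members $\cH_J$. It has length at most $N/4$, and it is $\beta$-bounded by Lemma \ref{typelem}.

A schedule of length at most $p(3r)^J$ visits some member at most $(3r)^J$ times. By Lemma \ref{sublem}, it is poor. Theorem \ref{real} and Lemma \ref{rot} give
\[
Q(N,\eps)>p(3r)^J\ge\frac N{40}\Big(\frac32\Big)^J\ge\frac1{1200}\,N^{1+\log(3/2)/\log(2r)} .
\]
Since $\log(2r)\le C\log(1/\eps)$, this is the lower bound in (i). A series of copies of $\cH_0$ is $0$-bounded, and the same argument with $J=0$ gives $Q(N,0)\ge N/40$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sweep}]
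Let $q=\eps^2/96$, and take the series of $p=\lfloor N/16\rfloor$ loops of $\cH_0$. It is $12q$-bounded and has length at most $N/4$. There are no forks, so letters can be identified with positions.

A factor $v_i$ with $\nu_i\ge2$ is not monotone. If the label of a record embeds in a concatenation of $t$ monotone schedules, each such factor must straddle one of the $t-1$ boundaries, and different factors straddle different boundaries. The number of such factors is binomial with parameters $p$ and $q$. By Chernoff's bound, it is at most $pq/2$ with probability at most $e^{-pq/8}$, which is less than $1/4$ once $pq\ge12$. So every concatenation of at most $pq/2$ monotone schedules is poor, and Theorem \ref{real}(ii) applies. Each Krylov iteration takes at most three sweeps and at least $N$ block operations.
\end{proof}

\subsection{The case of crude approximations}

Let $d\ge16$ be a multiple of $4$, and put
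\[
\delta=\frac1{4d^2},\qquad\mu=\frac\delta{16},\qquad\beta=136d^3 .
\]
In this subsection a network has one distinguished output, its \emph{target}. Write $\psi=\psi^++\psi^-$, where $\psi^+$ is the part on the target, and put $\eta=\|\psi^-\|^2$.

We define random networks $\cG_j$. All samples of $\cG_j$ have the same length $\ell_j$ and the same value $\eta_j$ of $\eta$. The network $\cG_0$ has length $2$. At position $1$ it sends $\sqrt{1-\delta}$ times its input to the target and $\sqrt\delta$ times its input to a second output. The network $\cG_j$ is built from $\cG_{j-1}$ in three stages.

\emph{Tour.} A tour consists of $2d$ consecutive \emph{slots} of length $\ell_{j-1}$ and one extra position at each end. Choose an ordered list $\theta_1,\dots,\theta_d$ of distinct slots uniformly at random. Place independent samples $\cG^{(1)},\dots,\cG^{(d)}$ of $\cG_{j-1}$ in these slots.

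The input begins the first of $d$ \emph{passages}. In passage $a$, a wire runs from the right end to slot $\theta_a$ and feeds $\cG^{(a)}$. The outputs of $\cG^{(a)}$ other than its target run to the left end and become \emph{exits} of the tour. The target runs to a gate at the leftmost position. This gate sends $\sqrt\delta$ times the value to a further exit, called an \emph{abort}. It sends $\sqrt{1-\delta}$ times the value along a return wire to the right end, where the wire turns and begins the next passage. After the $d$th return, the wire runs across the tour and becomes its target.

\emph{Pair.} Sample two independent tours for two adjacent intervals. Each exit of the right tour feeds a separate, identical copy of the left tour. The target of the right tour runs past these copies.

\emph{Merge.} Place four independent pairs on disjoint intervals. A gate at a new rightmost position feeds each pair with half the input value. At a new leftmost position, the targets of all tours, including all copies, enter one orthogonal gate. This gate maps their steady values to a vector supported on one wire, which is the target of $\cG_j$. All other wires run on to outputs.

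The lengths satisfy $\ell_j=16d\ell_{j-1}+18$, so $\ell_j+1\le3(16d)^j$. The exits of a tour carry the fraction
\[
f=1-\big((1-\eta_{j-1})(1-\delta)\big)^d
\]
of its squared input, and $\eta_j=f^2$. If $\eta_{j-1}\le\delta$, then $d\delta/2\le f\le2d\delta$. By induction,
\begin{equation}\label{eta}
\mu\le\eta_j\le\delta\qquad(j\ge0).
\end{equation}

\begin{lemma}\label{bound2}
Every sample of $\cG_j$ is $\beta$-bounded.
\end{lemma}

\begin{proof}
Decompose an output vector as $y=h_+\psi^++h_-\psi^-+y^\perp$, with $y^\perp$ orthogonal to $\psi^+$ and $\psi^-$. Put $|y|=\max(|h_+|,|h_-|)$. We show by induction on $j$ that
\begin{equation}\label{inv}
\|X_kv\|^2\le d\,|y|^2+\beta\|y^\perp\|^2,\qquad y=T_kv .
\end{equation}
This suffices, because $\|y\|^2\ge\mu|y|^2+\|y^\perp\|^2$ by \eqref{eta}, and $d/\mu\le\beta$.

For $j=0$ there are no right-going wires. Let $j\ge1$. We may assume that cut $k$ lies in the interior of the interval of a tour $\cF$, since otherwise $X_k=0$. We may also remove the final orthogonal gate and read $\psi^+$ as the part of $\psi$ on the targets of the tours. This changes neither $|y|$ nor $\|y^\perp\|$.

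\emph{The exits.} Let $e$ range over the exits of all copies of $\cF$. Let $x(e)$ be the value produced by $v$, and let $s(e)$ be the steady value. A unit value on $e$ produces a unit output vector $\chi_e$, and these vectors have disjoint supports. On the support of $\chi_e$ we have $y=x(e)\chi_e$ and $\psi=s(e)\chi_e$.

The squared mass of $\chi_e$ on targets of tours is the same number $\pi$ for all $e$. It is $1-f$ if $\cF$ is the right tour of its pair, and $0$ otherwise. Put $h=\pi h_++(1-\pi)h_-$ and $z(e)=\chi_e^Ty^\perp$. Taking the inner product of $y$ with $\chi_e$ gives
\begin{equation}\label{exit}
x(e)=h\,s(e)+z(e),\qquad|h|\le|y|,\qquad\sum_ez(e)^2\le\|y^\perp\|^2 .
\end{equation}

\emph{The return wires.} The squared steady inputs of all copies of $\cF$ sum to at most $1/4$. So the squared steady values on their aborts sum to at most $d\delta/4$. A return wire carries $\sqrt{(1-\delta)/\delta}$ times the value on the corresponding abort. By \eqref{exit}, the return wires contribute to $\|X_kv\|^2$ at most
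\begin{equation}\label{own}
\frac d2h^2+\frac2\delta\sum_{e\text{ abort}}z(e)^2 .
\end{equation}

\emph{The subnetworks.} Every other right-going wire on the cut lies in a sample $\cG$ of $\cG_{j-1}$ whose slot has the cut in its interior. Each copy of $\cF$ contains at most one such $\cG$. Hence their steady inputs $c_\cG$ satisfy $\sum c_\cG^2\le1/4$.

Let $y_\cG$ be the vector that $v$ produces on the outputs of $\cG$, and let $e_\cG$ be the abort that follows $\cG$. Let $z_\cG$ be the restriction of $z$ to the exits that come from the non-target outputs of $\cG$. Let $e_o$ be the unit vector on the target of $\cG$. Then \eqref{exit} gives
\[
y_\cG=h\,c_\cG\psi_\cG+z_\cG+\delta^{-1/2}z(e_\cG)\,e_o .
\]
Let $\zeta_\cG$ be the component of $z_\cG$ along the unit vector $\psi_\cG^-/\|\psi_\cG^-\|$. Both $\eta_{j-1}$ and $\delta(1-\eta_{j-1})$ are at least $\mu$, so
\[
\|y_\cG^\perp\|^2=\|z_\cG\|^2-\zeta_\cG^2,\qquad
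|y_\cG|^2\le2h^2c_\cG^2+\frac2\mu\big(\zeta_\cG^2+z(e_\cG)^2\big).
\]
By the induction hypothesis and $2d/\mu\le\beta$, the subnetworks contribute at most
\begin{equation}\label{inner}
\frac d2h^2+\sum_\cG\Big(\beta\|z_\cG\|^2+\frac{2d}\mu z(e_\cG)^2\Big).
\end{equation}
Finally, $2d/\mu+2/\delta=128d^3+8d^2\le\beta$. Adding \eqref{own} and \eqref{inner} and using \eqref{exit} proves \eqref{inv}.
\end{proof}

\begin{lemma}\label{block2}
A fixed schedule of length at most $(d^2/16)^j$ lights the target of $\cG_j$ with probability at most $1/8$.
\end{lemma}

\begin{proof}
For $j=0$, two visits are needed. Let $j\ge1$ and $W=(d^2/16)^{j-1}$. Extend the schedule arbitrarily to an infinite one.

The final gate can be lit only after the target of some copy of a tour has been lit. Until then we may delete the final gate. The rest of the network becomes a tree when each copy of a sample of $\cG_{j-1}$ is contracted to a point. Each such copy is therefore entered through its input, and its wires are then lit exactly as they would be in isolation.

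Fix one of the eight sampled tours. Put $t_0=0$. Let $t_a$ be the first time at which the target of $\cG^{(a)}$ is lit when its input is lit at time $t_{a-1}$, with $t_a=\infty$ if this never happens. Before the final gate is lit, no copy of this tour has its target lit earlier than $t_d$. Call passage $a$ \emph{slow} if $t_a=\infty$ or $t_a>t_{a-1}+dW/4$.

Condition on the first $a-1$ slots and samples, which determine $t_{a-1}$, and suppose that $t_{a-1}<\infty$. During the next $dW/4$ visits, fewer than $d/4$ slots are visited more than $W$ times. The slot $\theta_a$ is uniform among more than $d$ unused slots, and $\cG^{(a)}$ is independent of it and of the past. By the induction hypothesis, passage $a$ is slow with conditional probability at least $\frac34\cdot\frac78=\frac{21}{32}$. The number of slow passages thus dominates a binomial variable with parameters $d$ and $21/32$.

If $t_d\le d^2W/16$, then fewer than $d/4$ passages are slow. By Hoeffding's inequality, this has probability at most $\exp(-2d(13/32)^2)<1/64$. A union bound over the eight tours completes the proof.
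\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}(ii)]
If $\kappa\le2^{36}$, the claim follows from $Q(N,\eps)\ge Q(N,0)\ge N/40$. Otherwise put $d=4\lfloor\kappa^{1/3}/36\rfloor$. Then $\kappa^{1/3}/16\le d\le\kappa^{1/3}/9$, and
\[
4\beta=544d^3\le\kappa-2\le\eps^2/(1+\eps).
\]
Let $J\ge0$ be the largest integer with $12(16d)^J\le N$.

Form one deterministic network from all possible samples of $\cG_J$, placed on the same positions. A gate at one new position on the right feeds each sample with the square root of its probability. This network has length at most $N/4$, and it is $\beta$-bounded by Lemma \ref{bound2}.

By Lemma \ref{block2} and \eqref{eta}, every schedule of length at most $(d^2/16)^J$ leaves unlit targets of total squared mass at least $\frac78(1-\delta)\ge\frac34$. Such a schedule is poor. Put
\[
\alpha=\frac{\log(d^2/16)}{\log(16d)}=2-\frac{12}{\log_2(16d)}\ge2-\frac{36}{\log_2\kappa}.
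\]
Theorem \ref{real} and Lemma \ref{rot} give
\[
Q(N,\eps)>\big((16d)^J\big)^\alpha\ge\frac{N^\alpha}{(192d)^2}.\qedhere
\]
\end{proof}

\begin{remark}
Accuracy is often measured against $A_k+B_k\hS_{k-1}^{-1}B_k^T$ instead of $S_k$; see, for example, \cite{BMPP}. Under \eqref{acc}, this matrix is within a factor $\kappa^2$ of $\hS_k$. The lower bounds therefore hold under that convention too, with $\kappa^2$ as the equivalence factor. Our upper bounds use \eqref{acc} itself.
\end{remark}

\section{Conclusions}\label{sec:con}

We have determined how the optimal worst-case cost of solving \eqref{K} depends on the accuracy of the Schur complement approximations at both ends of the range. The exponent of $N$ exceeds $1$ by an amount of exact order $1/\log(1/\eps)$ as $\eps\to0$, and it tends to $2$ as $\kappa\to\infty$. For fixed $\eps>0$, no choice of couplings in a one-level factorization improves on quadratic cost. For small $\eps$, recursive use of the full factorization does.

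These are worst-case statements about the number of block operations as $N$ grows. The hard systems have very large blocks, the constants have not been optimized, and we report no numerical experiments. The results do not rank the preconditioners for a fixed small $N$, and they do not exclude faster solvers for applications with more structure. We have not determined the exact exponent for a given $\kappa$, nor whether it is below $2$ for every finite $\kappa$.

\end{document}
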